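# The smoothed complexity of Stochastic Dynamic Cutting Plane is logarithmic in the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stochastic Dynamic Cutting Plane method (StoDCuP) of Guigues and Monteiro on multistage stochastic convex programs with slightly perturbed data. For each stage and realization, we add a random linear cost and a random shift of the incoming state. We assume finite interstage independent noise, compact decision sets, recourse on a neighborhood of the state sets, and a Slater point for the linearized constraints. We prove that, for arbitrarily small perturbations, the expected number of iterations with error above $\varepsilon$ is $O(\log(1/\varepsilon))$. No smoothness, growth condition or polyhedrality is required. For equiprobable scenarios, the constant is the square of their number times a factor exponential in the product of dimension and horizon. The result also holds for Stochastic Dual Dynamic Programming (SDDP), and for Inexact StoDCuP with geometrically decreasing errors. The shifts cannot be omitted: with random costs alone, warm-started runs on three-stage problems can have an expected count of order at least $\varepsilon^{-1/16}$.

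## 1. Introduction

Multistage stochastic convex programs are commonly solved by SDDP [17], which approximates the cost-to-go functions by cuts, in the manner of Kelley's method [10]. Guigues and Monteiro [8] introduced StoDCuP, which also replaces the nonlinear costs and constraints by cuts. They proved that it converges almost surely, as was known for SDDP [6, 7], and gave no rate.

Rates for SDDP came later. In state dimension $n$, the bounds of Lan [12] and of Zhang and Sun [21] grow like $\varepsilon^{-n}$, and [21] gives a lower bound growing like $\varepsilon^{1-n/2}$ for convex problems. Leclère [13] obtains a bound polynomial in the horizon for randomly sampled scenarios, growing like $\varepsilon^{-(n+1)}$. Dimension-free bounds, based on strong convexity or regularization, are given in [2, 3]. Two observations motivate our work.

- (i) For nonpolyhedral problems, these results allow every additional correct digit to multiply the running time.
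- (ii) The hard examples, starting with Nemirovski's example for Kelley's method [9, Chapter XV], are finely tuned. One may ask, as in the smoothed analysis of Spielman and Teng [20], whether any hard example survives a small amount of noise in the data.

We answer this question for the unmodified algorithms. The noise has size $\sigma$ and acts on linear costs and incoming states, which in a hydrothermal model correspond to prices and inflows. Under the assumptions listed in the abstract, with $T$ stages and $L$ a bound on the data, our results are the following.

- With $S$ equiprobable scenarios, the expected number of iterations of StoDCuP whose error on the perturbed problem exceeds $\varepsilon$ is at most
$$TS^2(\kappa L/\sigma)^{nT}\lceil\log_2(L^2/\varepsilon)\rceil,$$
where $\kappa$ is an absolute constant (Theorem 3.6). Subgradients, tie-breaking and bounded warm starts are arbitrary. For deterministic problems and fixed $n$, the constant is polynomial in $T$ and $L/\sigma$ (Theorem 3.5).
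- For almost every perturbation, the best error after $k$ iterations is eventually below $\exp(-k/(\ln k)^{1+\alpha})$, for every $\alpha>0$ (Corollary 3.7).
- The bound fails for $T=3$ if only costs are perturbed (Proposition 5.1). The logarithm, the exponential dependence on $n$, and the exponential dependence on $T$ are each unavoidable (Section 5.2).

To our knowledge, no bound logarithmic in the accuracy was available for SDDP or StoDCuP on general multistage convex data. Linear perturbations and shifts were used in [5] to prove generic regularity of semialgebraic problems. Logarithmic smoothed bounds for other methods, under Wishart perturbations, appear in [4].

The main difficulty is that cut sharing requires interstage independence. We therefore have only two random vectors per stage and realization, while the scenario tree has exponentially many nodes. Moreover, a node shares its perturbation with other nodes of its stage. Its ancestors can anticipate that perturbation and send the node to a state where it has no regularizing effect.

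Lemma 3.2 resolves this difficulty. It replaces the influence of the rest of the tree on a subtree by an independent random quadratic. It uses Minty's parametrization [15] and is inspired by the kinematic formulas of integral geometry [19]. We combine it with a covering lemma built on Macbeath regions [14] and on the reciprocity between primal and polar volumes, an idea due to Arya, Arya, da Fonseca and Mount [1]. Counting the iterations with a large error, and charging them to increases of the models, is also the approach of [13].

Section 2 describes the problem and the algorithm. Section 3 gives the convergence analysis, first in the deterministic case. Section 4 treats inexact cuts, and Section 5 contains the lower bounds.

We use the following notation.

- $\bar B(r)$ is the closed Euclidean ball of radius $r$ centered at $0$, $|A|$ is the volume of $A$, and $v_d$ is the volume of the unit ball of $\mathbb R^d$.
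- An $\eta$-minimizer of a function is a point where its value is within $\eta$ of the infimum.
- $s\in\partial_\eta F(z)$ means that $z$ is an $\eta$-minimizer of $F-\langle s,\cdot\rangle$. Adding two such inequalities gives
$$\langle s-s',z-z'\rangle\ge-2\eta\qquad\text{for } s\in\partial_\eta F(z),\ s'\in\partial_\eta F(z').\tag{1}$$

## 2. The StoDCuP algorithm on perturbed problems

### 2.1. Problem formulation and assumptions

**(H0)** The noise is interstage independent. Stage $t=1,\dots,T$ has realizations $j=1,\dots,M_t$ with probabilities $p_{tj}>0$, and $M_1=1$.

Given an incoming state $y\in\mathbb R^n$, a decision $x\in\mathbb R^n$ costs $f_{tj}(x,y)$ and must belong to
$$X_{tj}(y)=\{x\in\mathcal X_t:\ A_{tj}x+B_{tj}y=b_{tj},\ g_{tij}(x,y)\le0\text{ for all }i\},$$
where $i$ ranges over a finite set. We put $\mathcal X_0=\{x_0\}$.

**(H1)** For all $t$ and $j$:

1. $\mathcal X_t$ is nonempty, convex and compact.
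2. $f_{tj}$ and $g_{tij}$ are proper, lower semicontinuous and convex, and the interiors of their domains contain $\mathcal X_t\times\mathcal X_{t-1}$.
3. If $t\ge2$, then $\mathcal X_{t-1}\subset\operatorname{int}\{y:X_{tj}(y)\neq\emptyset\}$.
4. Some $(x^\circ,y^\circ)\in\mathcal X_t\times\mathcal X_{t-1}$ satisfies the linear equations and $g_{tij}(x^\circ,y^\circ)<0$ for all $i$.

Only the strict inequality in item 4 is additional to the assumptions of [8].

Fix $r\in(0,1]$ such that, for $t\ge2$, items 2 and 3 hold with $\mathcal X_{t-1}+\bar B(3r)$ in place of $\mathcal X_{t-1}$. Let $0<\sigma\le r$. The *perturbation* $\omega=(c_{tj},e_{tj})$ consists of independent vectors, uniform on $\bar B(\sigma)$, except that $e_{11}=0$. The perturbed dynamic programming equations are $\mathcal Q_{T+1}=0$ and
$$V_{tj}(y)=\inf_{x\in X_{tj}(y)}\big\{f_{tj}(x,y)+\langle c_{tj},x\rangle+\mathcal Q_{t+1}(x)\big\},\qquad \mathcal Q_t(x)=\sum_jp_{tj}V_{tj}(x+e_{tj}).\tag{2}$$
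The perturbation is drawn once, before the algorithm starts. If the state enters only through the linear equations, the shift replaces $b_{tj}$ by $b_{tj}-B_{tj}e_{tj}$.

We write $\omega_{>t}$ for the perturbations of the stages after $t$. We also set $Y_1=\{x_0\}$, $Y_t=\mathcal X_{t-1}+\bar B(r)$ for $t\ge2$, and
$$K_{tj}=\{(x,y)\in\mathcal X_t\times Y_t:\ A_{tj}x+B_{tj}y=b_{tj}\}.$$
This compact convex set projects onto $Y_t$.

For a node $m$ of the scenario tree with stage $t$ and realization $j$, a subscript $m$ on the data stands for $tj$. Let $\pi_m$ be the probability of reaching $m$, and let
$$\Lambda=\sum_m1/\pi_m.$$
With $S$ equiprobable scenarios, $\Lambda\le TS^2$.

### 2.2. Forward StoDCuP

The algorithm keeps models $f^k_{tj}$, $g^k_{tij}$ and $\mathcal Q_t^k$, with $\mathcal Q^k_{T+1}=0$. Let $\underline V^k_{tj}$ be defined as $V_{tj}$ in (2), with these models in place of $f_{tj}$, $g_{tij}$ and $\mathcal Q_{t+1}$.

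The *policy of iteration $k$* is defined recursively from $x_0$. At a node $m$ with parent $m^-$, put $y_m^k=x^k_{m^-}+e_m$, let $x_m^k$ be an optimal solution of the problem defining $\underline V_m^{k-1}(y_m^k)$, and write $z_m^k=(x_m^k,y_m^k)$.

---

**Forward StoDCuP [8].**

**Step 0.** Choose lower semicontinuous convex minorants $f^0_{tj}\le f_{tj}$ and $g^0_{tij}\le g_{tij}$ on $\mathbb R^{2n}$, and $\mathcal Q^0_t\le\mathcal Q_t$ on $\mathcal X_{t-1}$. Set $k=1$.

**Step 1.** Sample a scenario, with nodes $m_1^k,\dots,m_T^k$, and let $m_0^k$ be the root. For $t=1,\dots,T$:

- a) For each child $m$ of $m_{t-1}^k$, compute $z_m^k$. Add linearizations at $z_m^k$ of its cost and constraint functions to their models.
- b) If $t\ge2$, add to the model of $\mathcal Q_t$ a linearization $\mathcal C_t^k$ of $\sum_jp_{tj}\underline V_{tj}^{k-1}(\cdot+e_{tj})$ at the decision of node $m_{t-1}^k$.

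**Step 2.** Increase $k$ by one and return to Step 1.

---

Adding a function to a model means taking their maximum, and we put $\mathcal C^k_{T+1}=0$. The initial models may be affine or may come from a warm start, and they may depend on $\omega$. We only require that $f^0_{tj}$ on $K_{tj}$ and $\mathcal Q_t^0$ on $\mathcal X_{t-1}$ have a lower bound independent of $\sigma$ and $\omega$.

**(H2)** All choices are measurable. Given $\omega$, the previous iterations and the policy of iteration $k$, the $k$-th scenario has the law of the noise.

By induction on $k$, the models increase and remain minorants. Hence $\underline V^k_{tj}\le V_{tj}$ and $\mathcal C_t^k\le\mathcal Q_t$ on $\mathbb R^n$.

For $\rho\ge1$, let $\varphi_{tj}=f_{tj}+\rho\max(0,\max_ig_{tij})$, and define $\varphi^k_{tj}$ in the same way from the models. These penalized functions are used only in the analysis.

**Lemma 2.1.** *There are $\rho,L\ge1$, independent of $\sigma$, $\omega$ and $k$, such that:*

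*(a) for $y\in Y_t$, $\ V_{tj}(y)=\min\{\varphi_{tj}(x,y)+\langle c_{tj},x\rangle+\mathcal Q_{t+1}(x):(x,y)\in K_{tj}\}$;*

*(b) $K_{tj}\subset\bar B(L)$, and for $t\ge 2$ the subgradients of $V_{tj}$ on $Y_t$ have norm at most $L$;*

*(c) the subgradients of $\varphi_{tj}$ on $K_{tj}$, those of $\mathcal Q_{t+1}$ on $\mathcal X_t$, and the slopes of the $\mathcal C_t^k$ have norm at most $L/2$;*

*(d) $\varphi_{tj}+\mathcal Q_{t+1}-\varphi^k_{tj}-\mathcal Q^k_{t+1}\le L^2$ on $K_{tj}$.*

*Proof.* All bounds below are uniform in $\sigma$, $\omega$ and $k$. By backward induction, for $t\ge2$ the convex functions $V_{tj}$ and $\mathcal Q_t$ are bounded on $\mathcal X_{t-1}+\bar B(3r)$ and $\mathcal X_{t-1}+\bar B(2r)$, respectively.

For $t\ge2$, there is $\gamma>0$ such that $y'=y+\gamma(y-y^\circ)$ lies in $\mathcal X_{t-1}+\bar B(3r)$ for all $y\in Y_t$. Take $x'\in X_{tj}(y')$ and $\bar x=(x'+\gamma x^\circ)/(1+\gamma)$. Then $(\bar x,y)\in K_{tj}$ and $g_{tij}(\bar x,y)\le-\nu_0$, with $\nu_0>0$ independent of $y$. For $t=1$, take $\bar x=x^\circ$.

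If $(x,y)\in K_{tj}$ has largest constraint violation $\nu>0$, then $(\nu_0x+\nu\bar x)/(\nu_0+\nu)\in X_{tj}(y)$. Moving to this point increases the objective of (2) by at most $\nu/\nu_0$ times its oscillation on $K_{tj}$. This proves (a) for $\rho$ large.

Each cut $\mathcal C_t^k$ is bounded below at its trial point and bounded above on the ball of radius $r$ around it, so its slope is bounded. The remaining statements follow, for $L$ large, from (H1) and the bounds above. ∎

Our error measure is $\Delta_k=\max_mu_m^k$, where the maximum is over the whole tree and, for $m$ in stage $t$,
$$u_m^k=(\varphi_m-\varphi_m^{k-1})(z_m^k)+(\mathcal Q_{t+1}-\mathcal Q_{t+1}^{k-1})(x_m^k).$$
We will bound
$$N(\varepsilon)=\#\{k\ge1:\Delta_k>\varepsilon\},\qquad0<\varepsilon<L^2.$$

Let $\Psi_{tj}$ be the supremum of the affine minorants of $\varphi_{tj}(x,y)+\mathcal Q_{t+1}(x)$ whose slopes have norm at most $L$. It is convex and $L$-Lipschitz on $\mathbb R^{2n}$, equals $\varphi_{tj}+\mathcal Q_{t+1}$ on $K_{tj}$, and depends only on $\omega_{>t}$. The suboptimality of $z=(x,y)\in K_m$ is
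$$a_m(z)=\Psi_m(z)+\langle c_m,x\rangle-V_m(y)\ge0.$$
The point $z_m^k$ satisfies the model constraints, so $\varphi_m^{k-1}(z_m^k)=f_m^{k-1}(z_m^k)$. Its optimality then gives
$$a_m(z_m^k)+(V_m-\underline V_m^{k-1})(y_m^k)=u_m^k,\tag{3}$$
where both terms on the left are nonnegative.

Thus $\Delta_k\le\varepsilon$ implies that the lower bound $\underline V_{11}^{k-1}(x_0)$ is within $\varepsilon$ of the optimal value $\mathcal Q_1(x_0)$, and that no constraint is violated by more than $\varepsilon$ at any node. The expected cost of the policy is then at most $\mathcal Q_1(x_0)+T\varepsilon$, because its expected penalized cost equals $\mathcal Q_1(x_0)+\sum_m\pi_ma_m(z_m^k)$.

**Lemma 2.2.** *Suppose that $\delta/2<\Delta_k\le\delta$. Then:*

*(a) $a_m(z_m^k)\le2\delta$ for every node $m$.*

*(b) There is a node $m=m(k)$, of some stage $t$, determined before the $k$-th sample and with the following property. If the sample passes through $m$, some affine $\ell\le\Psi_m$ satisfies $\ell\le\varphi_m^k+\mathcal Q^k_{t+1}$ on $K_m$ and*
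$$(\Psi_m-\ell)(z_m^k)\le u_m^k-\delta/(4T).$$

*Proof.* Statement (a) follows from (3). Let $U_t$ be the largest $u_m^k$ in stage $t$, with $U_{T+1}=0$. Some $t$ satisfies $U_t-U_{t+1}\ge\Delta_k/T$. Let $m$ attain $U_t$.

Take for $\ell$ the sum of $\mathcal C^k_{t+1}$, the new linearization of $f_m$, and $\rho$ times the new linearization of a most violated constraint, if there is one. Then $\ell\le\Psi_m$ by Lemma 2.1(c). By (3), summing over the children $m'$ of $m$,
$$(\Psi_m-\ell)(z_m^k)=\sum_{m'}p_{m'}(V_{m'}-\underline V^{k-1}_{m'})(y^k_{m'})\le U_{t+1}\le u_m^k-\Delta_k/T.\qquad∎$$

The slack in the constants of this lemma is used in Section 4.

## 3. Convergence analysis

### 3.1. Two results on convex functions

The first result covers a compact set by pieces on which the error of every cut is nearly constant. The bound in (b) does not depend on the accuracy $\eta$. The proof is in the Appendix.

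**Lemma 3.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and coercive, let $K$ be compact, and let $\eta>0$ and $0<\theta\le1/8$. Suppose that $\partial_{2\eta}F(z)\subset\bar B(W)$ for $z\in K$. Then $K$ is a finite union of compact sets $Z_i$ such that:*

*(a) for $z,z'\in Z_i$ and every affine $\ell\le F$,*
$$(F-\ell)(z')+\eta\le(1+3\theta)\big((F-\ell)(z)+\eta\big);$$

*(b) there are compact sets $A_i\supset\bigcup_{z\in Z_i}\partial_\eta F(z)$ with $\sum_i|A_i|\le(384/\theta)^d|\bar B(W)|$.*

In the second result, $V$ will be the value function of a subtree, $\mu$ its conditional probability, and $R$ the contribution of the rest of the problem. Neither $R$ nor $\mu$ appears on the right-hand side.

**Lemma 3.2.** *Let $0<\sigma\le L$, $0<\eta\le L^2$ and $0<\mu\le1$. Let $G\subset Y\subset\bar B(L)\subset\mathbb R^n$ be compact, with $Y$ convex. Let $V$ be proper, convex and finite near $Y$, with subgradients of norm at most $L$ on $Y$. Let $R$ be proper, lower semicontinuous and convex, with $\operatorname{dom}R+\bar B(\sigma)\subset Y$. If $(c,e)$ is uniform on $\bar B(\sigma)^2$ and $w$ is uniform on $\bar B(3L)$, then*
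$$\begin{aligned}&\mathbb P\big(G\text{ contains an }\eta\text{-minimizer of }R(\cdot-e)+\langle c,\cdot\rangle+\mu V\big)\\&\qquad\le(48L/\sigma)^n\,\mathbb P\big(G\text{ contains a }2\eta\text{-minimizer on }Y\text{ of }V+\tfrac12\|\cdot\|^2-\langle w,\cdot\rangle\big).\end{aligned}$$

*Proof.* Let
$$\mathcal G=\{(y,s):\ y\in G,\ s\in\partial_\eta(\mu V)(y),\ \|s\|\le\mu L\}.$$
Choose a maximal family $(y_i,s_i)\in\mathcal G$, $i=1,\dots,I$, for which the points $w_i=y_i+s_i$ are more than $\sqrt\eta$ apart. We compare both probabilities with $I$.

*The first probability.* Suppose that $y\in G$ is an $\eta$-minimizer, and let $y^*$ be an exact minimizer. By the sum rule, there is $s\in\mu\partial V(y^*)$ with $-s-c\in\partial R(y^*-e)$. The errors at $y$ of the two corresponding linearizations are nonnegative and sum to at most $\eta$. Hence, for some $i$,
$$(y,s)\in\mathcal G,\qquad-s-c\in\partial_\eta R(y-e),\qquad\|y+s-w_i\|\le\sqrt\eta.\tag{4}$$
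Let $E_i$ be the compact set of pairs $(c,e)\in\bar B(\sigma)^2$ for which (4) has a solution $(y,s)$.

Take two points of $E_i$ with the same value of $c+e$, together with their solutions. Denote differences by hats, so that $\hat c=-\hat e$. By (1) and (4),
$$\langle\hat s,\hat y\rangle\ge-2\eta,\qquad\langle\hat e-\hat s,\hat y-\hat e\rangle\ge-2\eta,\qquad\|\hat y+\hat s\|\le2\sqrt\eta.$$
Adding the first two inequalities gives $\|\hat e\|^2\le\langle\hat e,\hat y+\hat s\rangle+4\eta$, and therefore $\|\hat e\|\le4\sqrt\eta$. Fubini's theorem in the variables $(c+e,e)$ yields $|E_i|\le|\bar B(2\sigma)|\,|\bar B(4\sqrt\eta)|$. The first probability is thus at most $I(8\sqrt\eta/\sigma)^n$.

*The second probability.* Let $U$ be the union of the disjoint balls $w_i+\bar B(\sqrt\eta/2)$, and let $J_w=\mu V+\frac12\|\cdot\|^2-\langle w,\cdot\rangle$. For $w$ in the $i$-th ball and every $y$,
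$$J_w(y)-J_w(y_i)\ge-\eta+\tfrac12\|y-y_i\|^2-\langle w-w_i,y-y_i\rangle\ge-2\eta.$$
For $w\in U$, let $y(w)$ minimize $J_w$ on the finite set $G_0=\{y_1,\dots,y_I\}$, with ties broken in a fixed order. Then $y(w)$ is a $2\eta$-minimizer of $J_w$.

Fix $s(y)\in\partial V(y)$ for each $y\in G_0$, and put $w'=w+(1-\mu)s(y(w))$. We have $\|w'\|\le3L$ and
$$V+\tfrac12\|\cdot\|^2-\langle w',\cdot\rangle=J_w+(1-\mu)\big(V-\langle s(y(w)),\cdot\rangle\big).$$
The last term is minimized at $y(w)$. So $y(w)$ is a $2\eta$-minimizer of the left-hand side and minimizes it on $G_0$.

Two distinct points of $G_0$ can tie only when $w'$ lies in a hyperplane. The map $w\mapsto w'$ is therefore a piecewise translation whose pieces have images overlapping in null sets. Its image has volume $|U|$, so the second probability is at least $I(\sqrt\eta/(6L))^n$. Comparing the two estimates proves the lemma. ∎

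### 3.2. Counting iterations

Fix a node $m$ of stage $\tau$, and index the data along the path to $m$ by the stage. A *$\delta$-path* is a sequence of points $z_t=(x_t,y_t)\in K_t$, for consecutive stages ending at $\tau$, such that
$$a_t(z_t)\le2\delta,\qquad y_{t+1}=x_t+e_{t+1}.$$
Let $\mathcal S_m(\delta)$ be the set of endpoints of $\delta$-paths starting at stage 1. It depends on $\omega$ but not on the run.

By backward induction, $V_{tj}(y)$ is continuous in $(y,\omega)$ for $y\in Y_t$. For fixed $\omega_{>\tau}$, the events below concerning $\delta$-paths are therefore closed, hence measurable.

A compact set $Z\subset K_m$ is a *$\delta$-cell* if, for all $z,z'\in Z$ and all affine $\ell\le\Psi_m$,
$$(\Psi_m-\ell)(z)\le\delta\quad\Longrightarrow\quad(\Psi_m-\ell)(z')\le(\Psi_m-\ell)(z)+\delta/(8T).$$

**Lemma 3.3.** *Suppose that, for every $\delta>0$, every node $m$ and every value of $\omega_{>\tau}$, the set $K_m$ has a finite cover by $\delta$-cells $Z_i$ with*
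$$\sum_i\mathbb P\big(\mathcal S_m(\delta)\cap Z_i\ne\emptyset\ \big|\ \omega_{>\tau}\big)\le\Xi.$$
*Then $\mathbb E N(\varepsilon)\le8T\Lambda\,\Xi\,\lceil\log_2(L^2/\varepsilon)\rceil$.*

*Proof.* Fix $\delta$ and $m$. Let $\mathcal I$ be the set of iterations with $\delta/2<\Delta_k\le\delta$ and $m(k)=m$. Let $\mathcal I'\subset\mathcal I$ consist of those whose sample passes through $m$. By (H2), $\mathbb E\#\mathcal I'=\pi_m\mathbb E\#\mathcal I$.

By Lemma 2.2, every $k\in\mathcal I'$ satisfies $z_m^k\in\mathcal S_m(\delta)$ and $0<u_m^k\le\delta$. Suppose that $k<k'$ belong to $\mathcal I'$ and that $z_m^k$, $z_m^{k'}$ lie in the same cell. The function $\ell$ produced at iteration $k$ is still below the model at iteration $k'$, so
$$u_m^{k'}\le(\Psi_m-\ell)(z_m^{k'})\le u_m^k-\delta/(8T).$$
Each cell therefore accounts for at most $8T$ elements of $\mathcal I'$, and for none if it misses $\mathcal S_m(\delta)$. Thus $\mathbb E\#\mathcal I\le8T\Xi/\pi_m$. Since $\Delta_k\le L^2$, it remains to sum over $m$ and over the values $\delta=L^2,L^2/2,\dots$ that exceed $\varepsilon$. ∎

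Let $\kappa_0=4\cdot10^4$.

**Lemma 3.4.** *Fix $m$, $\omega_{>\tau}$ and $\Gamma\ge1$, and let $\eta=2\Gamma\delta$.*

*(a) If $\eta>L^2$, then $K_m$ is covered by at most $(\kappa_0T\Gamma)^{2n}$ $\delta$-cells.*

*(b) Suppose that $\eta\le L^2$. Let $(c,w)$ be uniform on $\bar B(\sigma)\times\bar B(3L)$, and put*
$$\Phi(x,y)=\Psi_m(x,y)+\langle c,x\rangle+\tfrac12\|y\|^2-\langle w,y\rangle.$$
*Then $K_m$ has a finite cover by $\delta$-cells $Z_i$, not depending on $(c,w)$, with*
$$\sum_i\mathbb P(Z_i\text{ contains an }\eta\text{-minimizer of }\Phi\text{ on }K_m)\le(48L/\sigma)^n(\kappa_0T\Gamma)^{2n}.$$

*Proof.* (a) Every $\Psi_m-\ell$ with $\ell\le\Psi_m$ affine is $2L$-Lipschitz. Hence balls of radius $\delta/(32TL)$ intersect $K_m$ in $\delta$-cells. At most $(1+64TL^2/\delta)^{2n}\le(1+128T\Gamma)^{2n}$ such balls are needed to cover $\bar B(L)$.

(b) Let $F(z)=\Psi_m(z)+\frac12\|y\|^2+6L\operatorname{dist}(z,K_m)$, which is convex and coercive. For $z\in K_m$ and $\|h\|=L$, we have $F(z+h)-F(z)+2\eta\le11L^2$. So Lemma 3.1 applies with $d=2n$, $W=11L$ and $\theta=1/(96T\Gamma)$.

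Take $z,z'\in Z_i$ and an affine $\ell\le\Psi_m$ with $(\Psi_m-\ell)(z)\le\delta$. Let $\ell'$ be a linearization at $z$ of the convex function $F-\Psi_m$. Lemma 3.1(a), applied to $\ell+\ell'$, gives
$$(\Psi_m-\ell)(z')\le(\Psi_m-\ell)(z)+3\theta(\delta+\eta).$$
The last term is at most $\delta/(8T)$, so $Z_i$ is a $\delta$-cell.

The subgradients of $\Phi$ on $K_m$ have norm at most $6L$. Its minimum on $K_m$ is therefore the global minimum of $\Phi+6L\operatorname{dist}(\cdot,K_m)$. Consequently, an $\eta$-minimizer $z\in Z_i$ satisfies $(-c,w)\in\partial_\eta F(z)\subset A_i$. The sum of the probabilities is at most
$$(384/\theta)^{2n}\,\frac{v_{2n}(11L)^{2n}}{v_n^2\,\sigma^n(3L)^n},$$
and $v_{2n}\le v_n^2$ gives the result. ∎

### 3.3. The deterministic case

When all $M_t=1$, the algorithm is called DCuP in [8]. A single application of Lemma 3.2 then suffices.

**Theorem 3.5 (Smoothed complexity of DCuP).** *Let (H1) hold, let all $M_t=1$, and let $0<\sigma\le r$. Then*
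$$\mathbb EN(\varepsilon)\le8T^2\big(96\kappa_0T^2L/\sigma\big)^{2n}\lceil\log_2(L^2/\varepsilon)\rceil.$$

*Proof.* Here $\Lambda=T$. We use Lemma 3.4 with $\Gamma=2T$ to verify the hypothesis of Lemma 3.3 with $\Xi=(48L/\sigma)^{2n}(\kappa_0T\Gamma)^{2n}$. Case (a) is immediate. So is case (b) for $\tau=1$, since then $y=x_0$ on $K_m$.

Consider case (b) with $\tau\ge2$. Let $R(x)$ be the minimum of
$$\sum_{t<\tau}\varphi_t(z_t)+\sum_{t<\tau-1}\langle c_t,x_t\rangle$$
over $z_1\in K_1,\dots,z_{\tau-1}\in K_{\tau-1}$ linked by $y_{t+1}=x_t+e_{t+1}$ and satisfying $x_{\tau-1}=x$. For every such sequence,
$$0\le\sum_{t<\tau}a_t(z_t)=\sum_{t<\tau}\big(\varphi_t(z_t)+\langle c_t,x_t\rangle\big)+V_\tau(x_{\tau-1}+e_\tau)-V_1(x_0).$$
On a $\delta$-path from stage 1, the state $y_\tau$ is therefore a $2(\tau-1)\delta$-minimizer of $R(\cdot-e_\tau)+\langle c_{\tau-1},\cdot\rangle+V_\tau$.

Let $G$ be the projection onto $y$ of $\{z\in Z_i:a_\tau(z)\le2\delta\}$. None of $R$, $V_\tau$, $G$ involves $(c_{\tau-1},e_\tau)$, so Lemma 3.2 applies conditionally on the other perturbations. Its second event implies that $Z_i$ contains a $(4\tau-2)\delta$-minimizer of $\Phi$ on $K_m$, with $c=c_\tau$. Summing over $i$ and applying Lemma 3.4(b) completes the proof. ∎

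### 3.4. The stochastic case

In a tree, the function $R$ above would depend on $(c_{\tau-1},e_\tau)$ through the other branches. We therefore apply Lemma 3.2 once per stage, starting at the root.

**Theorem 3.6 (Smoothed complexity of StoDCuP).** *Let (H0), (H1) and (H2) hold, and let $0<\sigma\le r$. There is an absolute constant $\kappa$ such that, for $0<\varepsilon<L^2$,*
$$\mathbb EN(\varepsilon)\le C\lceil\log_2(L^2/\varepsilon)\rceil,\qquad C=\Lambda\,(\kappa L/\sigma)^{nT}.$$
*The expectation is over the perturbation and the sampled scenarios.*

*Proof.* We use Lemma 3.4 with $\Gamma=2^T$ to verify the hypothesis of Lemma 3.3 with
$$\Xi=(48L/\sigma)^{nT}(\kappa_0T2^T)^{2n}.$$
This suffices, since $8T\Xi\le(\kappa L/\sigma)^{nT}$ for an absolute $\kappa$. Case (a) is immediate, so assume that $2^{T+1}\delta\le L^2$.

Fix $m$, $\omega_{>\tau}$ and a cell $Z_i$. For $t\le\tau$, let $G_t\subset Y_t$ be the compact set of states $y_t$ from which a $\delta$-path leads to $Z_i$. Both $G_t$ and $V_t$ depend only on $c_t$ and $\omega_{>t}$. With $w$ uniform on $\bar B(3L)$ and independent of $\omega$, define
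$$P_t(\eta)=\mathbb P\big(G_t\text{ contains an }\eta\text{-minimizer on }Y_t\text{ of }V_t+\tfrac12\|\cdot\|^2-\langle w,\cdot\rangle\ \big|\ \omega_{>\tau}\big).$$
Since $Y_1=\{x_0\}$, the conditional probability that $\mathcal S_m(\delta)$ meets $Z_i$ is $P_1(0)$. We claim that, for $t<\tau$ and $\eta+2\delta\le L^2$,
$$P_t(\eta)\le(48L/\sigma)^nP_{t+1}\big(2(\eta+2\delta)\big).\tag{5}$$

Let $y\in G_t$ be an $\eta$-minimizer as in the definition of $P_t(\eta)$, and let $(x,y)$ begin a $\delta$-path to $Z_i$. Then $x+e_{t+1}\in G_{t+1}$. By Lemma 2.1(a), $(x,y)$ is an $(\eta+2\delta)$-minimizer on $K_t$ of
$$\Psi_t(x,y)+\langle c_t,x\rangle+\tfrac12\|y\|^2-\langle w,y\rangle.\tag{6}$$
Let $j^*$ be the realization of stage $t+1$ on the path to $m$. Put $\mu=p_{t+1,j^*}$ and
$$R(x)=\min_{y:\,(x,y)\in K_t}\big\{\varphi_t(x,y)+\tfrac12\|y\|^2-\langle w,y\rangle\big\}+\sum_{j\ne j^*}p_{t+1,j}V_{t+1,j}(x+e_{t+1,j}).$$
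This function is proper, lower semicontinuous and convex, with domain in $\mathcal X_t$. Minimizing (6) over $y$ gives $R(x)+\langle c_t,x\rangle+\mu V_{t+1}(x+e_{t+1})$. Hence $G_{t+1}$ contains an $(\eta+2\delta)$-minimizer of
$$R(\cdot-e_{t+1})+\langle c_t,\cdot\rangle+\mu V_{t+1}.$$

None of $R$, $V_{t+1}$, $G_{t+1}$ involves $c_t$ or $e_{t+1}=e_{t+1,j^*}$. We condition on $w$ and on all the other perturbations, apply Lemma 3.2, and take expectations. This proves (5).

Now apply (5) successively with $\eta_t=2\delta(2^t-2)$. We obtain
$$P_1(0)\le(48L/\sigma)^{n(\tau-1)}P_\tau(\eta_\tau).$$
On the event defining $P_\tau(\eta_\tau)$, the cell $Z_i$ contains an $(\eta_\tau+2\delta)$-minimizer of (6) with $t=\tau$. Since $\eta_\tau+2\delta\le2\Gamma\delta$, summing over $i$ and applying Lemma 3.4(b) gives the bound $\Xi$. ∎

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, let $\Delta_k^*=\min_{i\le k}\Delta_i$.*

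*(a) For each $k$ and $\beta\in(0,1)$, $\ \Delta_k^*\le L^22^{-\lfloor\beta k/C\rfloor}$ with probability at least $1-\beta$.*

*(b) Let $\alpha>0$. For almost every $\omega$, almost surely, $\Delta^*_k\le\exp(-k/(\ln k)^{1+\alpha})$ for all large $k$.*

*The same estimates hold for the error $\mathcal Q_1(x_0)-\underline V_{11}^{k-1}(x_0)$ of the lower bound.*

*Proof.* If $\Delta_k^*>\varepsilon$, then $N(\varepsilon)\ge k$, so (a) is Markov's inequality. For (b), the series $\sum_{b\ge1}N(L^22^{-2^b})/(2^bb^{1+\alpha})$ has finite expectation, so its terms tend to zero almost surely. Since $N$ is monotone,
$$N(\varepsilon)=o\big(\ln(1/\varepsilon)(\ln\ln(1/\varepsilon))^{1+\alpha}\big).$$
At $\varepsilon=\exp(-k/(\ln k)^{1+\alpha})$ this is $o(k)$, which proves (b). The last assertion follows from (3), because the lower bounds are nondecreasing. ∎

Statement (b) holds for every law of $\omega$ that has a density on the product of balls. It thus covers sample average approximations whose cost and state noises, of size at most $r$, are drawn from a joint density.

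### 3.5. Other variants

Taking $f^0_{tj}=f_{tj}$ and $g^0_{tij}=g_{tij}$ gives SDDP with cuts computed in the forward pass. A backward pass produces valid cuts that are at least as high at the trial points, so Lemmas 2.1 and 2.2 still hold.

Constraints that are not linearized can be included in $K_{tj}$ and omitted from $\varphi_{tj}$. The set $K_{tj}$ remains compact and convex and still projects onto $Y_t$, which is all that Section 3 uses. Such constraints need not hold strictly in (H1)-4.

Consequently, **Theorems 3.5 and 3.6 and Corollary 3.7 hold for SDDP, with feasibility of the first stage in place of (H1)-4.**

## 4. Inexact cuts in StoDCuP

Let $\varepsilon_k\in[0,1]$ be fixed before the $k$-th sample. In Inexact StoDCuP, $x_m^k$ is an $\varepsilon_k$-optimal feasible solution of its subproblem. The cut $\mathcal C_t^k$ is an affine minorant of $\sum_jp_{tj}\underline V^{k-1}_{tj}(\cdot+e_{tj})$ whose error at the trial point is at most $\varepsilon_k$. For linear subproblems, $\varepsilon_k$-optimal feasible dual solutions provide such cuts [8, Section 4].

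**Theorem 4.1.** *Under the assumptions of Theorem 3.6, and after enlarging $L$ if necessary, Inexact StoDCuP satisfies*
$$\mathbb E\,\#\{k:\ \Delta_k>\max(\varepsilon,4T\varepsilon_k)\}\le C\lceil\log_2(L^2/\varepsilon)\rceil.$$
*In particular, $\mathbb EN(\varepsilon)=O(\log(1/\varepsilon))$ if $\varepsilon_k\le\gamma^k$ for some $\gamma\in(0,1)$.*

*Proof.* The cuts are still valid and bounded below at their trial points, so Lemma 2.1 holds. The left-hand side of (3) is now at most $u_m^k+\varepsilon_k$. The last display in the proof of Lemma 2.2 becomes
$$(\Psi_m-\ell)(z_m^k)\le u_m^k-\Delta_k/T+2\varepsilon_k.$$
Both parts of Lemma 2.2 therefore hold whenever $\Delta_k>4T\varepsilon_k$. We restrict the count in Lemma 3.3 to these iterations. The rest of the proof of Theorem 3.6 does not involve the algorithm. Finally, only $O(\log(1/\varepsilon))$ indices satisfy $4T\gamma^k>\varepsilon$. ∎

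## 5. Lower bounds

Throughout this section, $\sigma\in(0,1/4]$ is fixed.

### 5.1. Random costs alone do not suffice

In the following example, the low-order digits of the first decision reproduce the cost perturbation of the last stage.

**Proposition 5.1.** *Set all $e_{tj}=0$ and keep the $c_{tj}$ random. For every small $\varepsilon$, there is an instance with $n=T=3$, two equiprobable scenarios, $r=1/4$ and $L$ independent of $\varepsilon$, with the following property. For a warm start and a tie-breaking rule permitted in Section 2.2, StoDCuP satisfies $\mathbb EN(\varepsilon)=\Omega(\varepsilon^{-1/16})$.*

*Proof.* Let $\varepsilon=\lambda^{-4}/4$ with $\lambda$ large. On $\mathbb R^2$, the function $\psi(u)=(\sin^2u_1+\sin^2u_2+\lambda^{-2})^{1/2}$ satisfies $\|\nabla\psi\|\le1$ and $-I\preceq\nabla^2\psi\preceq\lambda I$. Hence
$$H_0(x,c)=\|x\|^2-\|c\|^2+\lambda^{-2}\psi(\lambda x-c),\qquad H_1(x,c)=\|x\|^2-\lambda^{-3}\big(\|c\|^2+\psi(\lambda x-c)\big)$$
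are convex in $x$ and concave in $c$. For $\zeta\in\{0,1\}$, define the convex function
$$h_\zeta(v,x)=\max_{\|c'\|\le1}\{H_\zeta(x,c')-\langle c',v\rangle\}.$$
For $\|c\|\le1$, the minimum of $h_\zeta(v,x)+\langle c,v\rangle$ over $v\in[-3,3]^2$ is $H_\zeta(x,c)$, attained at $v=\nabla_cH_\zeta(x,c)$.

*The instance.* Stage 1 chooses $(x,0)$ with $x\in[-1,1]^2$. Stage 2 draws $\zeta\in\{0,1\}$ and imposes the state $(x,\zeta)\in[-2,2]^2\times[0,1]$. These two stages have zero cost. Stage 3 has one realization and chooses $(v,0)$ with $v\in[-3,3]^2$, at cost
$$f_3=\max\{h_0(v,x)-20\zeta,\ h_1(v,x)-20(1-\zeta)\}.$$
At $\zeta\in\{0,1\}$, the term containing $h_\zeta$ is strictly the larger one. The data are bounded on bounded sets, uniformly in $\lambda$.

*The first decision.* Let $c$ and $\tilde c$ consist of the first two coordinates of $c_{31}$ and of $c_{11}+(c_{21}+c_{22})/2$, respectively. With $a=(1-1/\lambda)/2$, the optimal first decision $x^*$ is the unique solution of
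$$\tilde c+2x+a\lambda^{-1}\nabla\psi(\lambda x-c)=0.$$
Consider the event that $b=-(\lambda\tilde c+2c+2\pi l)$ has norm at most $1/8$ for some $l\in\mathbb Z^2$. The vector $\tilde c$ has a density and is independent of $c$. By equidistribution modulo $2\pi$, the probability of this event tends to $1/(256\pi)$ as $\lambda\to\infty$.

On this event, $u=\lambda x^*-c-\pi l$ minimizes the convex function $\|u\|^2+a\psi(u)-\langle b,u\rangle$. Its radial derivative on the circle $\|u\|=1/\lambda$ is at least $a/\sqrt2-1/8-o(1)>0$. Therefore $\|u\|\le1/\lambda$.

*The run.* Put $\hat v=-\lambda^3v-2c$ and $\Theta(q)=\|q\|^2+\psi(q-u)$, so that $\nabla^2\Theta\succeq I$. At the state $(x^*,1)$, the last-stage objective is, up to a constant,
$$\lambda^{-3}\max_{\|c+q\|\le1}\{\langle q,\hat v\rangle-\Theta(q)\}.\tag{7}$$
Start with exact models, except that $h_1(v,x)$ is replaced in $f_3^0$ by its minorant $H_1(x,c)-\langle c,v\rangle$. Every iteration then selects $x^*$, and the initial model of (7) is its constant term $q=0$. Linearizations taken at $\zeta=0$ do not change the model.

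Let $s=\lambda^{-1/2}$, let $d_i$ be unit vectors, and put $q_i=sd_i$ and $\hat v_i=\nabla\Theta(q_i)$. The corresponding decisions $v_i$ are feasible, and the linearization of (7) at $\hat v_i$ is its term $q=q_i$. Since $\|u\|\le s^2$, we have $\Theta(q_i)-\Theta(0)=s+O(s^2)$ and $\hat v_i=d_i+O(s)$. Hence
$$\langle q_i,\hat v_j\rangle-\Theta(q_i)+\Theta(0)=-\tfrac s2\|d_i-d_j\|^2+O(s^2).$$
We can choose $\Omega(s^{-1/2})=\Omega(\lambda^{1/4})$ directions for which this is negative whenever $i\ne j$.

Each $v_j$ then remains optimal for the model until it is itself used for a linearization. The policy selects these points in turn, keeping each one until its node is sampled. By strong convexity of $\Theta$, the error at each is at least $\lambda^{-3}s^2/2>\varepsilon$. Thus $N(\varepsilon)=\Omega(\lambda^{1/4})$ with probability bounded away from zero. ∎

### 5.2. Dependence on the accuracy, the dimension and the horizon

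**Example 5.2.** This is a version of the example in [16, Section 3.3] that survives perturbation. Let $T=1$, $n\ge2$, $\mathcal X_1=\bar B(1)$, $f(x)=\|x\|^2$ and $f^0=0$. The model error at $x$ is its squared distance to the set of earlier linearization points, including $0$.

Let $d=-c_{11}/\|c_{11}\|$. The iterates may start with $d$ and $d/2$, and then bisect the segment of $\mathbb R_+d$ containing the minimizer $-c_{11}/2$. Suppose that the current segment has midpoint $\bar x$ and length $h\le1/2$. A feasible point of its bisecting hyperplane is optimal for the model if no earlier point is closer to it than the endpoints of the segment.

By Hoeffding's inequality and a greedy choice among sign vectors, there are at least $e^{(n-1)/15}$ unit vectors $d_i\perp d$ with pairwise inner products at most $3/8$. Before selecting $\bar x$, the algorithm may select all the points $\bar x+hd_i$. Indeed, their squared distance to the endpoints is $5h^2/4$. Their squared distance is at least $3h^2/2$ to each other, and at least $5h^2/4$ to all points of earlier rounds.

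For almost every perturbation, this run has $N(4^{-b})\ge b\,e^{(n-1)/15}$ for all integers $b\ge1$.

**Example 5.3.** Let $n=1$, $x_0=0$, $\mathcal X_t=[-2,2]$ and $x_t=(x_{t-1}+e_{tj})/3+\xi_t$, where $\xi_1=0$ and $\xi_t=\pm1$ for $t\ge2$. The only unperturbed cost is $f_T=x_T^2$, with $f_T^0=-1$. Here $L$ is polynomial in $T$.

At the last stage where two scenarios differ, their states are at least $1/2$ apart. Their terminal states are therefore more than $3^{-T}$ apart. An error of at most $9^{-T}$ requires a linearization at each of the $2^{T-1}$ terminal states, and each iteration supplies two. Hence $N(9^{-T})\ge2^{T-2}$ for every perturbation. The polynomial dependence on $T$ in Theorem 3.5 thus cannot extend to Theorem 3.6.

## 6. Conclusion

Under (H0)–(H2), small stagewise perturbations of costs and states reduce the expected number of inaccurate iterations of StoDCuP and SDDP to $O(\log(1/\varepsilon))$. This order is optimal, and random costs alone do not guarantee it.

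The guarantee concerns the perturbed problem. It controls the lower bound and the best policy found, but not the last policy. We do not know whether the factor $(L/\sigma)^{nT}$ or the square of the number of scenarios is necessary.

## Appendix

**Proof of Lemma 3.1.** Let $P^\circ$ denote the polar of $P$. For a convex body $A$ and an origin-symmetric convex body $P$ in $\mathbb R^d$,
$$2^d|A|\le|A-A|\le4^d|A|,\qquad2^{-d}v_d^2\le|P|\,|P^\circ|\le v_d^2.\tag{8}$$
From left to right, these follow from the inequalities of Brunn–Minkowski, Rogers–Shephard, Kuperberg [11] and Blaschke–Santaló; see [18].

*Construction.* Define the pseudometric
$$D(z,z')=\sup_{\ell\le F\text{ affine}}\left|\ln\frac{(F-\ell)(z')+\eta}{(F-\ell)(z)+\eta}\right|$$
and the sets $M(z)=\{h:F(z+h)+F(z-h)-2F(z)\le\eta\}$.

For $h\in M(z)$, the nonnegative convex function $u=F-\ell$ satisfies $u(z\pm h)\le2u(z)+\eta$. By convexity, $|u(z+\alpha h)-u(z)|\le\alpha(u(z)+\eta)$ for $0\le\alpha\le1$. Hence
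$$D(z,z+\theta h/4)\le-\ln(1-\theta/4)<\theta/2.\tag{9}$$

By uniform continuity, the sets $M(z)$, $z\in K$, contain a common ball centered at $0$. So there is a finite maximal family $z_i\in K$ with pairwise $D$-distances greater than $\theta$. Put
$$Z_i=\{z\in K:D(z,z_i)\le\theta\},\qquad A_i=\partial_{2\eta}F(z_i).$$
The $Z_i$ are compact and cover $K$. Statement (a) follows from $e^{2\theta}\le1+3\theta$. The inclusion in (b) follows from $2e^\theta\le3$.

*Disjoint neighborhoods.* By coercivity, a ball around $0$ lies in $\partial_{\eta'}F(z_i)$ for some finite $\eta'$. Taking convex combinations with a subgradient at $z_i$ shows that $A_i$ has nonempty interior.

We claim that $P_i=\eta(A_i-A_i)^\circ$ is contained in $M(z_i)$. Let $h\in P_i$, $s_0\in\partial F(z_i)$ and $s_\pm\in\partial F(z_i\pm h)$. With $\beta=\langle s_+-s_0,h\rangle$, we have $s_+\in\partial_\beta F(z_i)$.

If $\beta>2\eta$, then $s=s_0+(2\eta/\beta)(s_+-s_0)$ belongs to $A_i$ and $\langle s-s_0,h\rangle=2\eta$, contradicting $h\in P_i$. Thus $s_+\in A_i$, and likewise $s_-\in A_i$. The claim follows from
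$$F(z_i+h)+F(z_i-h)-2F(z_i)\le\langle s_+-s_-,h\rangle\le\eta.$$

By (9), the sets $Z_i'=z_i+(\theta/4)P_i$ are disjoint. Since $3e^{\theta/2}\le4$, we also have $A_i\subset\partial_{3\eta}F(z)$ for $z\in Z_i'$. The disjoint sets $Z_i'\times A_i\times A_i$ therefore lie in
$$\mathcal D=\{(z,s,s'):\ s,s'\in\partial_{3\eta}F(z)\cap\bar B(W)\}.$$
By (8), $|Z_i'|\,|A_i|\ge(\theta\eta/32)^dv_d^2$, so
$$|\mathcal D|\ge(\theta\eta/32)^dv_d^2\sum_i|A_i|.\tag{10}$$

*The volume of $\mathcal D$.* Write $s=\bar s+h$ and $s'=\bar s-h$, a change of variables with Jacobian $2^d$. Fix $\bar s\in\bar B(W)$ and consider the closed convex set $\Sigma=\{z:\bar s\in\partial_{3\eta}F(z)\}$.

If $(z,\bar s+h,\bar s-h)\in\mathcal D$, then $z\in\Sigma$, and (1) gives $|\langle h,z-z'\rangle|\le6\eta$ for every $z'\in\Sigma$. Hence
$$(z,h)\in\Sigma\times12\eta(\Sigma-\Sigma)^\circ.$$
This product is a null set if $\Sigma$ is unbounded or has empty interior. Otherwise, by (8), its volume is at most $2^{-d}(12\eta)^dv_d^2$. Integrating over $\bar s$ gives $|\mathcal D|\le(12\eta)^dv_d^2|\bar B(W)|$. Together with (10), this proves (b). ∎

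## References

[1] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[2] P. Barros, V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161.

[3] P. Barros, V. Guigues, J. Liang, R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203.

[4] D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[5] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[6] P. Girardeau, V. Leclère, A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Math. Oper. Res.* 40, 2015.

[7] V. Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. *SIAM J. Optim.* 26, 2016.

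[8] V. Guigues, R. D. C. Monteiro. Stochastic Dynamic Cutting Plane for multistage stochastic convex programs. arXiv:1912.11946.

[9] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[10] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8, 1960.

[11] G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.* 18, 2008.

[12] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702.

[13] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

[14] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 1952.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[16] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] M. V. F. Pereira, L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.* 52, 1991.

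[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[19] R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[20] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[21] S. Zhang, X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.
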